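# Particle Dual Averaging at Every Temperature: Polynomial-Time Optimization of Mean Field Neural Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk minimization for two-layer mean field neural networks with weight decay $\lambda_1$ and entropic regularization $\lambda_2$. Unless $\lambda_1$ is large, the general runtime guarantees for particle dual averaging (PDA) and its successors are exponential in $1/\lambda_2$. We give a variant of PDA that, for every fixed $\lambda_1>0$ and every data distribution, reaches accuracy $\epsilon$ in time polynomial in $1/\epsilon$ and the dimension, *uniformly in* $\lambda_2\in[0,1]$. Its outer loop uses one particle per step and has dimension-free error $O(\min\{1/(\lambda_2T),\sqrt{\log T/T}\})$. Its inner loop samples the multimodal Gibbs distributions exactly, at a cost polynomial in the inverse temperature. Lower bounds show that the outer rate and the degree of this polynomial are essentially optimal.

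## 1 Introduction

In the mean field regime, training a two-layer network is a convex problem over distributions of neurons. Nitanda, Wu and Suzuki (2021), henceforth NWS, turned this convexity into a discrete-time guarantee. Their PDA method maintains a Gibbs distribution in an outer loop and samples it by the Langevin algorithm in an inner loop. For neurons with $p$ parameters, their main theorem bounds the error after $T$ outer steps with leading term
$$\lambda_2\,e^{8/\lambda_2}\,p^2\log^2T\,/\,T .$$
The inner loop costs a further factor exponential in $1/\lambda_2$. NWS leave the case of vanishing regularization open.

Later work greatly improved the dependence on the accuracy, but not the exponential dependence on the temperature $\lambda_2$. There is a real obstacle: the Gibbs distributions can be multimodal, and their log-Sobolev constants are then exponentially small (Menz and Schlichting, 2014). This leads to the following question.

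> *Can a mean field network be globally optimized in polynomial time at arbitrarily low temperature, in high dimension and on arbitrary data?*

We show that it can, for every fixed weight decay. A neuron is curved in only one or two directions for each input. The Hessian of any average of neurons is therefore dominated by a fixed matrix of bounded trace, and weight decay makes the potential strongly convex in all but $O(1/\lambda_1)$ known directions.

### 1.1 Contributions

Let $\kappa=r/\lambda_1$, where $r$ is the trace bound of Section 2.1. For the two-layer networks covered by NWS, $r\le2$, and $r=1$ if the output layer is fixed. For fixed $\kappa$, the guarantees compare as follows.

| | NWS | This paper |
|---|---|---|
| Outer error after $T$ steps | $\lambda_2e^{8/\lambda_2}p^2\log^2T/T$ | $\min\{1/(\lambda_2T),\sqrt{\log T/T}\}$ |
| Particles per outer step | $\tilde O(\epsilon^{-2})$ | $1$ |
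| Gradient queries per particle at step $t$ | $p\,e^{O(1/\lambda_2)}\,\tilde O(t^2)$ | $\tilde O(\max\{\lambda_2,\epsilon\}^{-\lfloor\kappa\rfloor/2})$ |
| $\lambda_2=0$ | not covered | covered |

We also prove three lower bounds.

- The outer rate is minimax optimal up to a factor $\sqrt{\log T}$.
- The exponent $\lfloor\kappa\rfloor/2$ is optimal in the query model for every non-integer $\kappa$. Jointly in both parameters, the query complexity is $\exp\Theta\big(\kappa\log(1+\frac1{\kappa\lambda_2})\big)$.
- Under the randomized exponential time hypothesis, the exponent must grow linearly in $\kappa$, even for one explicit activation function.

### 1.2 Related Literature

**Mean field Langevin dynamics.** Nitanda et al. (2022) and Chizat (2022) proved linear convergence under a log-Sobolev inequality. Finite-particle guarantees were developed by Chen et al. (2022), Suzuki et al. (2023), Kook et al. (2024), Nitanda (2024), Chewi et al. (2024) and Arnese and Lacker (2026). For general networks the available log-Sobolev bounds deteriorate exponentially in $1/\lambda_2$; see Tsipory et al. (2026) for a recent discussion. Annealing gives an error that decays logarithmically in time (Chizat, 2022). Mousavi-Hosseini et al. (2024) obtain time exponential in an effective dimension for multi-index models, and polynomial time on manifolds under curvature assumptions.

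**Methods with a Gibbs sampling step.** Dual coordinate ascent (Oko et al., 2022), entropic fictitious play (Chen et al., 2023) and conditional gradient methods (Lavigne, 2026) can converge linearly in the outer loop, given a finite sum or exact first variations. They still need samples from low-temperature Gibbs distributions. Our outer loop sees one example per step. It combines the classical regret bound for regularized dual averaging (Xiao, 2010) with gradient evaluation at the running average (Nesterov and Shikhman, 2015; Cutkosky, 2019).

**Low-rank nonconvexity.** Searching a grid over a few nonconvex directions goes back at least to Vavasis (1992). The closest predecessor of our inner loop is the Ising sampler of Koehler, Lee and Risteski (2022), who combine a grid over outlying eigenspaces with rejection sampling whose cost is controlled by a trace. We use both ideas for non-quadratic potentials. Holzmüller and Bach (2023) study approximation-based samplers and query lower bounds in fixed dimension. The convex programs of Pilanci and Ergen (2020) for ReLU networks have size exponential in the rank of the data, whereas our exponent does not depend on that rank.

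### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $H$ for differential entropy, and $\gamma_\tau=\mathcal N(0,\frac{\tau}{2\lambda_1}I_p)$, with $\gamma_0=\delta_0$. The letters $c,C$ denote positive absolute constants. A subscript $\kappa$ allows dependence on $\kappa$, and $\tilde O$ hides logarithmic factors.

## 2 Problem Setting

### 2.1 Neural Network and Mean Field Limit

A neuron is a measurable function $h_\theta(x)=h(\theta,x)$ with $\theta\in\mathbb R^p$. A distribution $q$ defines the network $h_q=\mathbb E_q[h_\theta]$. Let $\ell(\cdot,y)$ be the loss and $\ell'$ its derivative in the first argument.

**Assumption 1.**

- **(B1)** On $[-1,1]$, $\ell(\cdot,y)$ is convex, $|\ell'|\le2$, and $\ell'(\cdot,y)$ is $1$-Lipschitz.
- **(B2)** $|h|\le1$ and $h(\cdot,x)\in C^2$.
- **(B3)** There are known matrices $S_x\succeq0$, measurable in $x$, with $\operatorname{tr}S_x\le r$ and $-S_x\preceq\nabla_\theta^2h(\theta,x)\preceq S_x$ for all $\theta$.

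NWS use (B1) and (B2) in their finite-particle analysis. In place of (B3), they assume that $\nabla_\theta h$ is $1$-Lipschitz. For two-layer networks their condition implies ours.

**Example 1 (Two-layer network).** Suppose $\nabla_\theta h$ is $1$-Lipschitz and $h(\cdot,x)$ depends only on the projection of $\theta$ onto a known subspace of dimension $r$. Then (B3) holds with $S_x$ the orthogonal projector onto that subspace. This gives $r=2$ for $\sigma_2(a\sigma_1(b^\top x))$ with $\theta=(a,b)$, and $r=1$ for $\sigma(\theta^\top x)$. One instance is $\tanh(\theta^\top x)$ with $|x|\le1$.

### 2.2 Regularized Risk Minimization

Let $\mathcal D$ be a population or empirical distribution, and let $R(f)=\mathbb E_{\mathcal D}[\ell(f(X),Y)]$, assumed finite. Define
$$F_\tau(q)=R(h_q)+\tau\,\mathrm{KL}(q\|\gamma_\tau)\quad(\tau>0),\qquad F_0(q)=R(h_q)+\lambda_1\mathbb E_q|\theta|^2,$$
and $F_\tau^*=\inf_qF_\tau(q)$. Our goal is to minimize $F_{\lambda_2}$. Up to an additive constant, this is the objective $R(h_q)+\lambda_1\mathbb E_q|\theta|^2+\lambda_2\mathbb E_q[\log q]$ of NWS.

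### 2.3 Gibbs Distributions

Call a pair $(V,S)$ *admissible* if
$$V\in C^2(\mathbb R^p),\qquad |V|\le2,\qquad -2S\preceq\nabla^2V\preceq2S,\qquad \operatorname{tr}S\le r .$$
Its Gibbs distribution at temperature $\tau$ is $q_V\propto e^{-U/\tau}$, where $U=V+\lambda_1|\theta|^2$.

A *query* returns $V$ and $\nabla V$ at one point. Our algorithms use exact real arithmetic, including elementary functions, eigendecompositions, and uniform and Gaussian draws.

## 3 Proposed Method

### 3.1 Single-Particle Dual Averaging

The method runs at a working temperature $\tau\in(0,1]$ with $\tau\ge\lambda_2$. Put $A_t=t(t+1)/2$, $\alpha_t=t/A_T$, and $\Pi_V(\theta)=-\nabla V(\theta)/(2\lambda_1)$.

**Algorithm 1.** For $t=1,\dots,T$:

1. Set $V_t=A_t^{-1}\sum_{s<t}s\,d_s\,h(\cdot,x_s)$ and $S_t=A_t^{-1}\sum_{s<t}s\,S_{x_s}$.
2. Draw one particle $\theta_t\sim q_t:=q_{V_t}$ by Algorithm 2. Set $f_t=A_t^{-1}\sum_{s\le t}s\,h_{\theta_s}$.
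3. Draw a fresh example $(x_t,y_t)\sim\mathcal D$ and set $d_t=\ell'(f_t(x_t),y_t)$.
4. If $\tau=\lambda_2$, set $\hat\theta_t=\theta_t$. Otherwise *cool* the particle: set $\hat\theta_t=\Pi_{V_t}(\theta_t)+\zeta_t$ with an independent $\zeta_t\sim\gamma_{\lambda_2}$.

Return the network $\hat f=\sum_t\alpha_th_{\hat\theta_t}$ and the distribution $\hat q=\sum_t\alpha_t\hat q_t$, where $\hat q_t$ is the law of $\hat\theta_t$ given the first $t-1$ steps.

Under Assumption 1, every pair $(V_t,S_t)$ is admissible, whatever examples are drawn.

### 3.2 Exact Sampling in the Inner Loop

Fix an integer $k>\kappa-1$ and put $\rho=1-\kappa/(k+1)>0$. We may assume $p>k$ by appending coordinates on which $V$ does not depend.

Work in an eigenbasis of $S$, with eigenvalues $s_1\ge s_2\ge\cdots$. Split $\theta=(z,w)$ with $z\in\mathbb R^k$, and let $M_\pm=\operatorname{diag}(\lambda_1\pm s_j)_{j>k}$. Since $s_{k+1}\le r/(k+1)$,
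$$\rho\lambda_1I\preceq M_-\preceq M_+\preceq2\lambda_1I. \tag{1}$$
In particular $U(z,\cdot)$ is strongly convex. Let $\hat w(z)$ be the result of $\lceil\frac2\rho\log\frac8{\rho\tau}\rceil$ gradient descent steps on $U(z,\cdot)$, started at $0$ with step size $1/(4\lambda_1)$. Set
$$\mu(z)=\hat w(z)-\tfrac12M_-^{-1}\nabla_wU(z,\hat w(z)).$$

**Algorithm 2.**

1. Tile $\mathbb R^k$ by boxes with half-widths $\sqrt{\tau/(\lambda_1+s_j)}$, $j\le k$. Keep the boxes that meet $\{\lambda_1|z|^2\le8\}$.
2. For each kept box $B$, with center $z_B$, compute $\theta_B=(z_B,\hat w(z_B))$ and the affine function $L_B(z)=U(\theta_B)+\nabla_zU(\theta_B)^\top(z-z_B)$. Define
$$\Psi(z)=\sum_B\mathbf 1_B(z)\,e^{k+1-L_B(z)/\tau}+e^{-(2+\lambda_1|z|^2/2)/\tau}.$$
3. Draw $z$ with density proportional to $\Psi$, and then $w\sim\mathcal N(\mu(z),\frac\tau2M_-^{-1})$.
4. Accept $(z,w)$ with probability $e^{-U(z,w)/\tau}/\overline\Psi(z,w)$, where
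$$\overline\Psi(z,w)=\Psi(z)\exp\big(1-(w-\mu(z))^\top M_-(w-\mu(z))/\tau\big).$$
On rejection, return to step 3.

Each term of $\Psi$ is a Gaussian or a product of truncated exponentials, so step 3 is explicit. When $k=0$, the variable $z$ is absent and there is a single box.

## 4 Convergence Analysis

We bound the outer and inner loops separately, combine the bounds, and then turn to optimality. Proofs are in the appendix.

### 4.1 Outer Loop Complexity

Let $\bar q=\sum_t\alpha_tq_t$ and $K_T=\tau\sum_t\alpha_t\mathrm{KL}(q_t\|\gamma_\tau)$. By convexity, $K_T\ge\tau\,\mathrm{KL}(\bar q\|\gamma_\tau)$.

**Theorem 1 (Outer loop).** Under (B1) and (B2),
$$\mathbb E[R(f_T)+K_T]-F_\tau^*\le\frac{12}{\tau(T+1)},\qquad \mathbb E[R(h_{\bar q})+K_T]-F_\tau^*\le\frac{28}{\tau(T+1)} .$$
In particular, for $\tau=\lambda_2$ we have $\mathbb E F_{\lambda_2}(\hat q)-F^*_{\lambda_2}\le28/(\lambda_2(T+1))$.

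The first bound concerns the finite network, so no separate particle error has to be added. The rate also holds with the inexact inner loop of NWS (Appendix B.1).

### 4.2 Inner Loop Complexity

**Theorem 2 (Inner loop).** For admissible $(V,S)$ and $\tau\in(0,1]$, Algorithm 2 returns an exact sample of $q_V$. Its expected number of queries is at most
$$C^{k+1}\rho^{-2}\Big(1+\frac1{k\tau}\Big)^{k/2}\log\frac e\tau ,$$
where the factor with exponent $k/2$ equals $1$ if $k=0$. The remaining work is one eigendecomposition and $O(p^2)$ operations per query.

Taking $k=\lfloor\kappa\rfloor$ gives $O_\kappa(\tau^{-\lfloor\kappa\rfloor/2}\log(e/\tau))$ queries, in any dimension.

We can also bound the cost uniformly in $\kappa\ge1$. If $\kappa\tau<1$, take $k=\lceil\kappa\rceil$, so that $\rho\ge1/(k+1)$. If $\kappa\tau\ge1$, use plain rejection from $\gamma_\tau$, which takes at most $e^{4/\tau}$ trials on average. In both cases the number of queries is at most
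$$\exp\Big(C\kappa\log\Big(1+\frac1{\kappa\tau}\Big)\Big). \tag{2}$$

### 4.3 Total Complexity

The cooling step makes it unnecessary to run at a temperature far below the target accuracy. Let $\omega(\tau)=(1+\kappa)^2\tau\log(e/\tau)$, which is increasing on $(0,1]$.

**Theorem 3 (Vanishing entropic regularization).** Under Assumption 1, for $0\le\lambda_2<\tau\le1$,
$$\mathbb E F_{\lambda_2}(\hat q)-F_{\lambda_2}^*\le C\Big(\frac1{\tau T}+\omega(\tau)\Big).$$
The bound also holds with the term $R(h_{\hat q})$ of $F_{\lambda_2}(\hat q)$ replaced by $R(\hat f)$.

**Corollary 1 (Total complexity).** Let Assumption 1 hold and let $\lambda_2\in[0,1]$.

(i) For $T\ge3$ and $\tau=\max\{\lambda_2,(T\log T)^{-1/2}\}$,
$$\mathbb E F_{\lambda_2}(\hat q)-F_{\lambda_2}^*=O_\kappa\Big(\min\Big\{\frac1{\lambda_2T},\sqrt{\frac{\log T}T}\Big\}\Big).$$

(ii) Let $\epsilon\in(0,1)$ and $\beta=1/\max\{\lambda_2,\epsilon\}$. Algorithm 1 reaches expected error $\epsilon$ with $T=\tilde O_\kappa(\beta/\epsilon)$ examples and particles, and with
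$$\tilde O_\kappa\big(\beta^{1+\lfloor\kappa\rfloor/2}/\epsilon\big)$$
expected queries in total. Each query evaluates a neuron and its gradient on at most $T$ inputs.

None of these counts depends on $p$. Since $\beta\le1/\epsilon$, the expected runtime is polynomial in $p$ and $1/\epsilon$, uniformly in $\lambda_2$.

### 4.4 Lower Bounds

Call a random point an *$\epsilon$-accurate particle* if its law $q$ satisfies $F_{\lambda_2}(q)\le F_{\lambda_2}^*+\epsilon$. By convexity, Corollary 1 provides one: return $\hat\theta_t$ with probability $\alpha_t$.

**Theorem 4 (Lower bounds).** Consider problems satisfying Assumption 1.

(a) Let $\kappa\ge2$ and $\lambda_2\in[0,1]$. Any method that outputs a distribution from $T$ examples has worst-case expected error at least $c\min\{1/(\lambda_2T),T^{-1/2}\}$.

(b) Let $m$ be an integer with $1\le m<\kappa$. Put $\eta=\min\{1,\kappa/m-1\}$, and suppose $u:=m\lambda_2\in(0,e^{-4}]$. Any method that accesses $h$ through values and gradients and returns a $\lambda_2$-accurate particle needs, on some problem with $p=m$, at least
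$$\frac1{16}\Big(\frac{\eta}{2560\,u\log(1/u)}\Big)^{m/2}-\frac14$$
expected queries. This holds for a linear loss and a single data point.

(c) Assume the randomized exponential time hypothesis. Let $\lambda_2=0$ and $h(\theta,x)=\psi(\theta^\top x)$ with $|x|^2\le8$, where $\psi$ is the cubic spline of Appendix C, so that $r=16$. No randomized algorithm returns an $\epsilon$-accurate particle in expected time $g(\kappa)(n/\epsilon)^{o(\kappa)}$, for any computable $g$. Here $n$ is the bit length of a finitely supported $\mathcal D$.

**Remark.** For non-integer $\kappa>1$, part (b) with $m=\lfloor\kappa\rfloor$ matches Theorem 2 up to powers of $\log(1/\lambda_2)$.

For $\kappa\ge2$ and $\lambda_2\le c$, take instead $m=\lfloor\min\{\kappa/2,c/\lambda_2\}\rfloor$ with $c$ small. Then $\eta=1$ and the bound is at least $u^{-m/8}$, which matches (2) up to the constant in the exponent.

These hard neurons satisfy $\|\nabla^2h\|\le2\lambda_1$. Hence, for $\lambda_1\le1/2$, boundedness and a $1$-Lipschitz gradient alone leave problems that need $e^{\Omega(1/\lambda_2)}$ queries. NWS expected such a barrier for Langevin methods. It holds for all methods, and some structure such as (B3) is needed to avoid it.

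## Conclusion

With any fixed weight decay, two-layer mean field networks can be globally optimized in polynomial time at every temperature, including zero. The result concerns worst-case complexity, and we do not expect the grid to be practical for small $\lambda_1$. When $\lambda_1=O(\lambda_2)$, our bound remains exponential in $1/\lambda_2$, as Theorem 4(b) requires in the query model. It remains open which assumptions on the data allow both parameters to vanish.

# MISSING PROOFS

## A Preliminaries

### A.1 Entropic Regularization and Optimality

Expanding $\log(q_V/\gamma_\tau)$ gives, for bounded $V$ and any $q$,
$$\mathbb E_qV+\tau\mathrm{KL}(q\|\gamma_\tau)=\mathbb E_{q_V}V+\tau\mathrm{KL}(q_V\|\gamma_\tau)+\tau\mathrm{KL}(q\|q_V). \tag{3}$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(\mathcal D)$. Put $\nabla R(f)(x,y)=\ell'(f(x),y)$. By (B1), $\nabla R$ is $1$-Lipschitz.

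**Lemma A.** For $\tau>0$, $F_\tau$ has a minimizer $q_*=q_{V_*}$, where $V_*(\theta)=\langle\nabla R(h_{q_*}),h_\theta\rangle$. For every $q$,
$$F_\tau(q)-F_\tau^*\ge\tfrac12\|\nabla R(h_q)-\nabla R(h_{q_*})\|^2 .$$
Under (B3), the pair $(V_*,\mathbb E S_X)$ is admissible.

*Proof.* Sublevel sets of $\mathrm{KL}(\cdot\|\gamma_\tau)$ are weakly compact in $L^1(\gamma_\tau)$. The map $q\mapsto R(h_q)$ is weakly sequentially continuous by dominated convergence. So a minimizer $q_*$ exists.

Compare $q_*$ with $(1-s)q_*+sq$, use convexity of KL, and let $s\downarrow0$. This gives
$$\langle\nabla R(h_{q_*}),h_q-h_{q_*}\rangle+\tau\mathrm{KL}(q\|\gamma_\tau)-\tau\mathrm{KL}(q_*\|\gamma_\tau)\ge0 .$$
By (3), $q_*=q_{V_*}$. The same inequality yields
$$F_\tau(q)-F_\tau^*\ge R(h_q)-R(h_{q_*})-\langle\nabla R(h_{q_*}),h_q-h_{q_*}\rangle .$$
Now apply pointwise the inequality $\phi(b)-\phi(a)-\phi'(a)(b-a)\ge\frac12(\phi'(b)-\phi'(a))^2$, valid for convex $\phi$ on an interval with $1$-Lipschitz derivative.

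Finally, (B2) and (B3) bound $h$ and its Hessian uniformly, and hence also its gradient. We may therefore differentiate $V_*$ twice under the expectation, which gives admissibility. ∎

### A.2 Changing the Temperature

**Lemma B (Heating).** For any $\nu$ with finite second moment and any $\lambda\ge0$, $F_\lambda(\nu*\gamma_\lambda)\le F_0(\nu)+\kappa\lambda/2$.

*Proof.* Assume $\lambda>0$. Convexity of KL gives $\lambda\mathrm{KL}(\nu*\gamma_\lambda\|\gamma_\lambda)\le\lambda_1\mathbb E_\nu|\theta|^2$. Taylor's formula gives
$$|h_{\nu*\gamma_\lambda}(x)-h_\nu(x)|\le\tfrac12\mathbb E_{\zeta\sim\gamma_\lambda}[\zeta^\top S_x\zeta]\le\kappa\lambda/4 .$$
The claim follows because the loss is $2$-Lipschitz. ∎

The second inequality of the next lemma is a reverse log-Sobolev inequality, in the spirit of Eldan (2018).

**Lemma C (Cooling).** Let $(V,S)$ be admissible, $\tau\in(0,1]$ and $q=q_V$. Let $\nu$ be the law of $\Pi_V(\theta)$ for $\theta\sim q$. Then
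$$\sup_x|h_\nu(x)-h_q(x)|\le\omega(\tau),\qquad \lambda_1\mathbb E_\nu|\theta|^2\le\tau\mathrm{KL}(q\|\gamma_\tau)+C\omega(\tau).$$

*Proof.* We have $\Pi_V(\theta)=\theta-\nabla U(\theta)/(2\lambda_1)$. The Hessians are bounded and $q$ has Gaussian tails, so integration by parts gives
$$\mathbb E_q[\nabla h^\top\nabla U]=\tau\mathbb E_q\Delta h,\qquad \mathbb E_q[\theta^\top\nabla U]=\tau p,\qquad \mathbb E_q[\nabla U\nabla U^\top]=\tau\mathbb E_q\nabla^2U .$$
Here $|\Delta h|\le r$ and $\nabla^2U\preceq2(\lambda_1+r)I$. By Taylor's formula,
$$|h_\nu(x)-h_q(x)|\le\frac{\tau r}{2\lambda_1}+\frac{\mathbb E_q[\nabla U^\top S_x\nabla U]}{8\lambda_1^2}\le\frac{\tau(3\kappa+\kappa^2)}4\le\omega(\tau).$$

The same identities, together with $\Delta U\le2\lambda_1p+2r$, give
$$\lambda_1\mathbb E_\nu|\theta|^2\le\lambda_1\mathbb E_q|\theta|^2-\frac{\tau p}2+\frac{\tau\kappa}2=\tau\mathrm{KL}(q\|\gamma_\tau)+\tau\Big(H(q)-H(\gamma_\tau)+\frac\kappa2\Big).$$
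It remains to bound $H(q)-H(\gamma_\tau)$ independently of $p$. Split $\theta=(z,w)$ as in Section 3.2 with $k=\lceil2\kappa\rceil$, so that $s_j\le\lambda_1/2$ for $j>k$. Appended coordinates change none of the quantities in the lemma.

The Brascamp–Lieb inequality implies that a density $e^{-\phi}$ with $\nabla^2\phi\succeq M\succ0$ has covariance at most $M^{-1}$. Hence $\operatorname{Cov}(w\mid z)\preceq\frac\tau2M_-^{-1}$.

For $z$, the bound $q/\gamma_\tau\le e^{4/\tau}$ and the variational formula for KL give
$$\frac{\lambda_1\mathbb E_q|z|^2}{2\tau}\le\mathrm{KL}(q\|\gamma_\tau)+\log\mathbb E_{\gamma_\tau}e^{\lambda_1|z|^2/(2\tau)}\le\frac4\tau+\frac k2 .$$
Gaussians maximize entropy under second-moment constraints. The chain rule for entropy therefore yields
$$H(q)-H(\gamma_\tau)\le\frac k2\log\Big(2+\frac{16}{k\tau}\Big)-\frac12\sum_{j>k}\log\Big(1-\frac{s_j}{\lambda_1}\Big)\le C(1+\kappa)\log\frac e\tau .\qquad∎$$

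## B Proof of Main Results

### B.1 Outer Loop Complexity

*Proof of Theorem 1.* Write $\mathrm{KL}(q)=\mathrm{KL}(q\|\gamma_\tau)$, $g_t=d_th(\cdot,x_t)$ and $G_t=\sum_{s\le t}sg_s$. Then $V_t=G_{t-1}/A_t$.

**Step 1: regret.** Let $W_t=\min_q\{\mathbb E_qG_t+\tau A_t\mathrm{KL}(q)\}$, with $W_0=0$. By (3),
$$W_t=\mathbb E_{q_t}G_{t-1}+\tau A_t\mathrm{KL}(q_t)+\min_q\{t\,\mathbb E_qg_t+\tau A_t\mathrm{KL}(q\|q_t)\}.$$
The first two terms sum to at least $W_{t-1}+\tau t\,\mathrm{KL}(q_t)$. Since $|g_t|\le2$, Pinsker's inequality bounds the minimum below by
$$t\,\mathbb E_{q_t}g_t+\min_{v\ge0}\Big\{-2tv+\frac{\tau A_t}2v^2\Big\}\ge t\,\mathbb E_{q_t}g_t-\frac4\tau .$$
Summing over $t$ and testing $W_T$ at $q_*$ gives
$$\sum_tt\big(\mathbb E_{q_t}g_t-\mathbb E_{q_*}g_t+\tau\mathrm{KL}(q_t)-\tau\mathrm{KL}(q_*)\big)\le\frac{4T}\tau . \tag{4}$$

**Step 2: the network.** Put $f_0=0$. By convexity of $R$ at $f_t$ and the identity $A_tf_t-A_{t-1}f_{t-1}=th_{\theta_t}$,
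$$A_tR(f_t)-A_{t-1}R(f_{t-1})-tR(h_{q_*})\le t\langle\nabla R(f_t),h_{\theta_t}-h_{q_*}\rangle . \tag{5}$$
Write $h_{\theta_t}=h_{q_t}+\xi_t$. Since $(x_t,y_t)$ is independent of $f_t$ and $q_t$,
$$\mathbb E\langle\nabla R(f_t),h_{q_t}-h_{q_*}\rangle=\mathbb E[\mathbb E_{q_t}g_t-\mathbb E_{q_*}g_t].$$
Given the first $t-1$ steps, $\xi_t$ has mean zero and $\mathbb E\|\xi_t\|^2\le1$. The function $\tilde f_t=f_t-t\xi_t/A_t$ is determined by those steps and takes values in $[-1,1]$. Therefore
$$\mathbb E\langle\nabla R(f_t),\xi_t\rangle=\mathbb E\langle\nabla R(f_t)-\nabla R(\tilde f_t),\xi_t\rangle\le t/A_t .$$
Sum (5), apply (4) and $t^2/A_t\le2$, and divide by $A_T$:
$$\mathbb E[R(f_T)+K_T]-F_\tau^*\le\frac{4+8/\tau}{T+1}. \tag{6}$$

**Step 3: the distribution.** Let $\xi=f_T-h_{\bar q}=\sum_t\alpha_t\xi_t$. The $\xi_t$ are martingale differences, so
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\sum_t\alpha_t^2\le\frac2{T+1}. \tag{7}$$
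Put $\Gamma=\mathbb E[R(h_{\bar q})+K_T]-F_\tau^*$. This is finite and at least $\mathbb E F_\tau(\bar q)-F_\tau^*$. Convexity, (7), the inequality $ab\le a^2/4+b^2$ and Lemma A give
$$\mathbb E[R(h_{\bar q})-R(f_T)]\le-\mathbb E\langle\nabla R(h_{\bar q})-\nabla R(h_{q_*}),\xi\rangle\le\frac\Gamma2+\frac2{T+1}.$$
Adding (6) gives $\Gamma\le(12+16/\tau)/(T+1)$. Both claims follow since $\tau\le1$. ∎

**Remark (Inexact sampling).** Suppose $\theta_t$ is drawn from $\tilde q_t$ with $\mathrm{KL}(\tilde q_t\|q_t)\le t^{-2}$. By (3) and Pinsker's inequality, replacing $q_t$ by $\tilde q_t$ increases the $t$-th summand of (4) by
$$t\big(\tau\mathrm{KL}(\tilde q_t\|q_t)+(\mathbb E_{\tilde q_t}-\mathbb E_{q_t})[g_t-V_t]\big)\le1+4\sqrt2 .$$
Steps 2 and 3 are unchanged. So Theorem 1 holds for the $\tilde q_t$ with an additional $O(1/T)$.

### B.2 Inner Loop Complexity

*Proof of Theorem 2.* Let $\Phi(z)=\min_wU(z,w)$ and $D(\delta_z)=\sum_{j\le k}(\lambda_1+s_j)\delta_j^2$. By admissibility, for all $\theta$ and $\delta=(\delta_z,\delta_w)$,
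$$-D(\delta_z)+\delta_w^\top M_-\delta_w\le U(\theta+\delta)-U(\theta)-\nabla U(\theta)^\top\delta\le D(\delta_z)+\delta_w^\top M_+\delta_w . \tag{8}$$
Since $|V|\le2$, we also have
$$\lambda_1|z|^2-2\le\Phi(z)\le U(z,0)\le\lambda_1|z|^2+2 . \tag{9}$$

**Step 1: the convex directions.** By (1), $U(z,\cdot)$ is $2\rho\lambda_1$-strongly convex and $4\lambda_1$-smooth. Each gradient step multiplies its optimality gap by at most $1-\rho/2$, and the initial gap is at most $4$ by (9). The final gap is thus at most $\rho\tau/2$.

By smoothness, $b=\nabla_wU(z,\hat w(z))$ satisfies $|b|^2\le4\rho\lambda_1\tau$, so $\frac14b^\top M_-^{-1}b\le\tau$. Apply (8) at $(z,\hat w(z))$ with $\delta_z=0$ and complete the square:
$$U(z,w)\ge\Phi(z)-\tau+(w-\mu(z))^\top M_-(w-\mu(z)). \tag{10}$$

**Step 2: the envelope.** On a box $B$ we have $D(z-z_B)\le k\tau$. Apply (8) at $\theta_B$. Minimizing the lower bound over $\delta_w$, and taking $\delta_w=0$ in the upper bound, gives
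$$L_B(z)-(k+1)\tau\le\Phi(z)\le L_B(z)+k\tau\qquad(z\in B).$$
So on $B$, the corresponding term of $\Psi$ lies between $e^{-\Phi/\tau}$ and $e^{2k+1}e^{-\Phi/\tau}$.

Outside the kept boxes, $\lambda_1|z|^2>8$, and (9) gives $\Phi(z)\ge2+\lambda_1|z|^2/2$. The Gaussian term of $\Psi$ therefore dominates $e^{-\Phi/\tau}$ there. By the upper bound in (9), its integral is at most $2^{k/2}\int e^{-\Phi/\tau}$. Thus
$$\Psi\ge e^{-\Phi/\tau},\qquad\int\Psi\le2e^{2k+1}\int e^{-\Phi/\tau}.$$
Together with (10), this shows $\overline\Psi\ge e^{-U/\tau}$. The proposal density is proportional to $\overline\Psi$, because the covariance of $w$ does not depend on $z$. Hence an accepted point has law exactly $q_V$.

**Step 3: the number of trials.** Applying (8) at the minimizer of $U(z,\cdot)$ gives
$$\int e^{-U(z,w)/\tau}\,dw\ge e^{-\Phi(z)/\tau}\det(\pi\tau M_+^{-1})^{1/2}.$$
The expected number of trials is therefore
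$$\frac{\int\overline\Psi}{\int e^{-U/\tau}}\le2e^{2k+2}\Big(\frac{\det M_+}{\det M_-}\Big)^{1/2}.$$
Put $a_j=s_j/\lambda_1$ and $a=a_{k+1}\le1-\rho$. The trace bound gives $\sum_{j>k+1}a_j\le\kappa-(k+1)a\le(k+1)(1-a)$. Hence
$$\frac{\det M_+}{\det M_-}=\prod_{j>k}\frac{1+a_j}{1-a_j}\le\frac2\rho\exp\Big(\frac2{1-a}\sum_{j>k+1}a_j\Big)\le\frac2\rho\,e^{2(k+1)} .$$
So there are at most $C^{k+1}\rho^{-1/2}$ trials on average, independently of $p$ and $\tau$.

**Step 4: the number of boxes.** Let $k\ge1$. Each box has volume
$$\prod_{j\le k}2\sqrt{\tau/(\lambda_1+s_j)}\ge(4\tau/\lambda_1)^{k/2}e^{-\kappa/2}.$$
All kept boxes lie in the ball of radius $(\sqrt8+2\sqrt{k\tau})/\sqrt{\lambda_1}$. The unit ball has volume at most $(2\pi e/k)^{k/2}$, so the number of kept boxes is at most
$$e^{\kappa/2}(2\pi e)^{k/2}\Big(1+\sqrt{\tfrac2{k\tau}}\Big)^k\le C^{k+1}\Big(1+\frac1{k\tau}\Big)^{k/2}.$$
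They can be enumerated one coordinate at a time. Each box and each trial uses $O(\rho^{-1}\log\frac8{\rho\tau})$ queries, and the stated bound follows. ∎

### B.3 Total Complexity

*Proof of Theorem 3.* Let $\nu_t$ be the image of $q_t$ under $\Pi_{V_t}$, and let $\nu=\sum_t\alpha_t\nu_t$. Then $\hat q=\nu*\gamma_{\lambda_2}$. Lemmas B and C give
$$F_{\lambda_2}(\hat q)\le F_0(\nu)+\kappa\tau/2\le R(h_{\bar q})+K_T+C\omega(\tau).$$
By Theorem 1, the expectation of the right side is at most $F_\tau^*+28/(\tau T)+C\omega(\tau)$.

It remains to compare the optimal values. Lemma B gives $F_\tau^*\le F_0^*+\kappa\tau/2$. If $\lambda_2>0$, Lemma A allows us to apply Lemma C to the minimizer of $F_{\lambda_2}$. This gives
$$F_0^*\le F_{\lambda_2}^*+C\omega(\lambda_2)\le F_{\lambda_2}^*+C\omega(\tau),$$
which proves the first claim.

As in (7), $\mathbb E\|\hat f-h_{\hat q}\|^2\le2/(T+1)$. Therefore $\mathbb E|R(\hat f)-R(h_{\hat q})|\le2\sqrt{2/T}\le2\tau+1/(\tau T)$, which proves the second claim. ∎

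*Proof of Corollary 1.* For (i), use Theorem 1 if $\tau=\lambda_2$ and Theorem 3 otherwise.

For (ii), take $\tau=\max\{\lambda_2,\,c_\kappa\epsilon/\log(e/\epsilon)\}$ with $c_\kappa$ small, and $T=\lceil C/(\tau\epsilon)\rceil$. The same two theorems bound the error by $\epsilon$. Multiplying $T$ by the bound of Theorem 2 with $k=\lfloor\kappa\rfloor$ gives the query count. ∎

## C Proof of Lower Bounds

Let $\psi$ be the even $C^2$ function with $\psi(0)=\psi'(0)=0$ whose second derivative is piecewise linear, takes the values $2,2,-2,0$ at $0,\frac14,\frac12,1$, and vanishes beyond $1$. Direct integration shows the following.

- $\psi(t)\le t^2$, with equality exactly on $[-\frac14,\frac14]$.
- $0\le\psi'(t)\le\min\{2t,1\}$ for $t\ge0$.
- $\psi(1-s)=\frac7{24}-\frac23s_+^3$ for $s\le\frac12$.

In particular, $\theta\mapsto\psi(|\theta|)$ has Hessian of norm at most $2$ in every dimension. Rescaling $\theta$ preserves the objective values and $\kappa$, so in (a) and (b) we take $\lambda_1=1$ and $r=\kappa$. We write $\tau=\lambda_2$.

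### C.1 Number of Examples

*Proof of Theorem 4(a).* We use Le Cam's two-point method. Let $p=1$, $\ell(v,y)=2yv$, and let $X$ be uniform on $\{0,1\}$. Set $h(\theta,0)=-\psi(\theta)$ and $h(\theta,1)=\tanh\theta$, so that $S_x=2$ works. Given $X=0$, let $Y=1$. Given $X=1$, let $Y\in\{-1,1\}$ have mean $\pm\delta$, where $\delta=1/(2\sqrt T)$.

The two data laws have KL divergence $\frac\delta2\log\frac{1+\delta}{1-\delta}\le2\delta^2$. Their $T$-fold products are thus within total variation $\frac12$. It suffices to show that, for every $q$, the errors on the two problems sum to at least $c\min\{\delta^2/\tau,\delta\}$.

Let $\tau>0$ and $q_0\propto e^{-(\theta^2-\psi(\theta))/\tau}$. The two minimizers are $q_\pm\propto q_0e^{\mp\delta\tanh(\theta)/\tau}$. By (3) and the symmetry of $q_0$, the errors sum to
$$2\tau\mathrm{KL}(q\|q_0)+2\tau\log\mathbb E_{q_0}\cosh(\delta\tanh(\theta)/\tau).$$
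The density $q_0$ is at most $2$, so $\mathbb E_{q_0}|\tanh\theta|\ge c$. Jensen's inequality and $\log\cosh v\ge c\min\{v^2,v\}$ give the claim.

If $\tau=0$, the two objectives have a nonnegative sum, and each has infimum at most $-\delta\tanh\frac14$. The claim follows in this case too. ∎

### C.2 Number of Queries

*Proof of Theorem 4(b).* We hide a bump in a flat region, following Nemirovski and Yudin (1983). Let $b^2=10u\log(1/u)/\eta$. We may assume $b\le\frac18$, since otherwise the claimed bound is negative.

Choose a maximal $2b$-separated set $z_1,\dots,z_N$ in the ball of radius $\frac18$ in $\mathbb R^m$. Then $N\ge(16b)^{-m}$. The open balls $B_i$ of radius $b$ around these points are disjoint and lie in $\{|\theta|\le\frac14\}$. Define
$$V_0(\theta)=-\psi(|\theta|),\qquad V_i(\theta)=V_0(\theta)-\eta b^2\big(\tfrac7{24}-\psi(|\theta-z_i|/b)\big).$$
Outside $B_i$, the functions $V_i$ and $V_0$ agree, as do their gradients. Problem $i$ has one data point, loss $2v$ and neuron $h=V_i/2$. It satisfies Assumption 1 with $S_x=(1+\eta)I_m$. By (3), the error of $q$ is $\tau\mathrm{KL}(q\|q_{V_i})$.

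We first show that $q_{V_i}$ concentrates on $B_i$. Let $U_i=V_i+|\theta|^2$, and let $v_m\ge(4/m)^{m/2}$ be the volume of the unit ball. Outside $B_i$ we have $U_i\ge0$, and $U_i\ge|\theta|^2/2$ when $|\theta|\ge1$. So
$$\int_{B_i^c}e^{-U_i/\tau}\le v_m+(2\pi\tau)^{m/2}\le2v_m .$$
Within distance $b/4$ of $z_i$ we have $U_i\le-\eta b^2/5$. Since $b^2\ge40u$,
$$q_{V_i}(B_i^c)\le2(4/b)^me^{-\eta b^2/(5\tau)}\le2u^{3m/2}\le e^{-4}.$$
By data processing, $q(B_i)\le\frac12$ implies $\mathrm{KL}(q\|q_{V_i})\ge2-\log2>1$. A $\tau$-accurate particle must therefore fall in $B_i$ with probability above $\frac12$.

Suppose a method uses at most $Q$ expected queries on each problem. Run it on $V_0$, and abort if it asks for more than $\lfloor4Q\rfloor$ queries. For some $i$, the probability that a query or the output falls in $B_i$ is at most $(4Q+1)/N$.

Outside this event, the run on $V_i$ with the same random seed either outputs a point outside $B_i$ or exceeds $\lfloor4Q\rfloor$ queries. The latter has probability at most $\frac14$ by Markov's inequality. Hence $\frac12<\frac14+(4Q+1)/N$, that is, $Q>N/16-\frac14$. ∎

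### C.3 Running Time

*Proof of Theorem 4(c).* Chen et al. (2006) show that deciding whether an $N$-vertex graph has an $m$-clique in time $g(m)N^{o(m)}$ would solve 3-SAT in subexponential time. Their reduction is deterministic, so it also applies to randomized algorithms. We reduce from this problem, with $m\le N$.

**Step 1: encoding the graph.** Label vertex $v\in\{1,\dots,N\}$ by $a_v=(v+2Nv^2)/(24N^3)\in[0,\frac18]$. The sum $a_v+a_{v'}$ determines $v+v'$ and $v^2+v'^2$, and hence the unordered pair. Midpoints of distinct pairs, with repetition allowed, are therefore at least $1/(48N^3)$ apart.

Let $\Delta=1/(100N^3)$. Let $\chi$ be the cubic B-spline supported on $[-\Delta,\Delta]$, scaled to have maximum $\chi(0)=1$. It is a combination of the five functions $(t-j\Delta/2)_+^3$, $|j|\le2$, with coefficients $O(\Delta^{-3})$. Define
$$G(z)=\sum_{i=1}^m\sum_v\chi(z_i-a_v)+\sum_{1\le i<j\le m}\ \sum_{\text{edges }\{v,v'\}}\chi\Big(\frac{z_i+z_j-a_v-a_{v'}}2\Big).$$
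There are $J=m(m+1)/2$ inner sums. Each lies in $[0,1]$, because its terms have disjoint supports.

If an $m$-clique exists, $G$ attains $J$ at its labels. Conversely, suppose $G(z)>J-1$. Then all inner sums are positive, so each $z_i$ is within $\Delta$ of a label $a_{v_i}$. The separation of midpoints forces every $\{v_i,v_j\}$ to be an edge.

**Step 2: realizing $G$ by neurons.** Let $\theta=(z_0,z)$ and $\mathcal K=\{\frac12\}\times[-\frac14,\frac14]^m$. On $\mathcal K$, every truncated cubic $s_+^3$ in $G$ has $s\le\frac12$, so it equals $\frac32(\psi(1)-\psi(1-s))$. Multiply the constant term in each argument of $\psi$ by $2z_0$. This gives an even function
$$\tilde G(\theta)=\sum_lc_l\psi(\theta^\top x_l)$$
that equals $G$ on $\mathcal K$, with $|x_l|^2\le8$ and $\|x_l\|_1\le4$. Both the number of terms and $\Lambda=1+\sum_l|c_l|$ are $N^{O(1)}$.

**Step 3: confining $\theta$.** Let
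$$P(\theta)=z_0^2-2\psi(z_0)+\sum_{i=1}^m\big(z_i^2-\psi(z_i)\big).$$
The function $t^2-2\psi(t)$ is minimized exactly at $\pm\frac12$, where its second derivative is $6$. The function $t^2-\psi(t)$ vanishes on $[-\frac14,\frac14]$ and increases away from this interval, initially at a cubic rate.

Let $P_*=\min P$ and $d=\min\{1,\operatorname{dist}_\infty(\theta,\mathcal K\cup-\mathcal K)\}$. Then
$$P(\theta)\ge P_*+cd^3,\qquad\tilde G(\theta)\le\max_{\mathcal K}G+4\Lambda d .$$
Since $\sup_{d\ge0}(4\delta\Lambda d-cd^3)=O((\delta\Lambda)^{3/2})$, choosing $\delta$ to be a small constant multiple of $\Lambda^{-3}$ gives
$$\min(P-\delta\tilde G)\ \begin{cases}\le P_*-\delta J&\text{if there is an $m$-clique,}\\ \ge P_*-\delta J+3\delta/4&\text{otherwise.}\end{cases}$$

**Step 4: the training problem.** Take $\lambda_1=1/(m+3)$ and $\ell(v,y)=2yv$. The function $\lambda_1(P-\delta\tilde G-|\theta|^2)$ is a combination of neurons whose coefficients have absolute sum at most $1$. Choose probabilities proportional to the absolute coefficients, and labels of the corresponding signs and common size. This yields a distribution $\mathcal D$ of bit length $N^{O(1)}$ with
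$$F_0(q)=\lambda_1\mathbb E_q[P-\delta\tilde G].$$

Let $\epsilon=\lambda_1\delta/20$, so that $1/\epsilon=N^{O(1)}$. By Markov's inequality, an $\epsilon$-accurate particle is within $\delta/2$ of minimizing $P-\delta\tilde G$ with probability at least $9/10$. Evaluating this function at the particle then decides the instance. Since $\kappa=16(m+3)$, the excluded running time would decide $m$-clique in time $g'(m)N^{o(m)}$, a contradiction. ∎
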